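# On Ranking Classes That Are Represented by Their Own Training Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale classifiers can represent each class by its training examples and learn one weight vector, shared by all classes, on the same sample. We ask which statistics of the rank of the true class can then be estimated by leave-one-out, uniformly in the weights, when nothing is assumed about the features. For the mean rank and the classification error, we find the optimal rate under every class distribution and show that leave-one-out attains it. For the top-$r$ error with $K$ balanced classes and $r\le K/4$, we determine the worst-case leave-one-out rate up to constants. It changes regime near $r=K^{2/3}$ and does not tend to zero for $r$ proportional to $K$, even with three features. Losses that are Lipschitz in the square root of the rank escape this deterioration.

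## 1 Introduction

When a collection has thousands of classes, most have too few examples to support parameters of their own. Joshi et al. [13] therefore merge the training documents of each class, compute ten similarities between a document and a class, and learn a single combination of them. Their loss is the normalized rank of the true class. Their generalization bound treats the feature map as fixed, whereas their features are built from the training set.

This matters. One of their features is the distance to the nearest member of a class. If each document is left in its own class, that feature alone gives zero training error on distinct documents, whatever the labels. The natural repair is to remove a document from its class while scoring it. Exponential bounds for such estimates usually require stability, but deleting a document can transform a small class, which in turn competes for every other document.

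We ask what can be guaranteed with no stability at all. Take $d$ arbitrary features, $K$ balanced classes and a large sample, and put $t=d\ln K$. We show that the worst-case uniform deviation between the top-$r$ error and its leave-one-out estimate has order

$$\min\left\{1,\ \frac{rt}{K\ln\big(1+\sqrt{t\,r^{3/2}/K}\big)}\right\}\qquad(d\ge3,\ r\le K/4).$$

This is of order $r^{1/4}\sqrt{t/K}$ up to $r=(K/t)^{2/3}$, and of constant order at $r=K/4$. Yet the loss of [13], which is the average of the top-$r$ errors over $r$, deviates by only $\sqrt{d/K}$. For that loss and for $r=1$ we obtain the rate for every class distribution and sample size, and prove that no procedure does better.

Section 2 discusses earlier work. Section 3 proves the upper bounds, and Section 4 the lower bounds.

## 2 Related work

The bounds of [13] and its sequel [12] colour a dependency graph. With features built from the sample, every rank depends on the whole training set, so the dependency graph of the ranks is complete. Classifiers that score each class from its own examples are called *marginal* in [18], where they are evaluated on separate test data. Generalization bounds are known for nearest class centres [8], for contrastive losses on tuples of fixed size [11], and for stable data-dependent hypothesis sets [7]. These do not cover arbitrary functions of a class sample.

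The classical analysis of leave-one-out bounds the mean squared error for one rule fixed in advance. For $k$ nearest neighbours and $m$ examples it gives $O(\sqrt k/m)$ [5], and for the majority rule the order is $m^{-1/2}$ [15]. Our factor $r^{1/4}$ has the same source, the probability of a tied vote. Feldman et al. [6] treat general data-dependent events. They obtain a guarantee over VC classes for one form of dependence, the missing mass of a selected region.

Yi and You [17, Eq. (5.2)] bound the variance of a sum of centred variables multiplied by exclusion indicators. Lemma 3 is an exponential inequality of that kind. Lemma 2 starts from Chatterjee's method [3] and the entropy duality argument of [1]. Lemma 4 uses a multiscale decomposition in the spirit of [2]. The norm $\Psi_t$ and its description by partitions come from [14]. The lower bounds borrow the polygon embedding of [4] and Shamir's secret sharing [16]. Linear algebra over finite fields was used to make risks inestimable in [9].

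## 3 Leave-one-out estimation of ranks

### 3.1 Framework

Let $\mathcal S=((x_i,y_i))_{i=1}^m$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times[K]$, with $K\ge4$. Class $k$ has probability $p_k$ and input law $P_k$. Its training inputs form a sequence $S_k$ of length $N_k$.

A *feature map* assigns a vector $\Phi(x,k,A)\in\mathbb R^d$ to an input, a label and a finite sequence of inputs. It is arbitrary, except that we assume all functions and suprema below to be measurable. Features 1, 5, 8, 9 and 10 of [13] have this form. So do the others, and their normalized versions, if the corpus statistics and normalizing constants come from separate data.

With $g_w=\langle w,\Phi\rangle$, the rank of the true class is

$$R_w(x,y;\mathcal S)=\#\{k\ne y: g_w(x,k,S_k)\ge g_w(x,y,S_y)\}.$$

For $\ell:[0,\infty)\to[0,1]$, define the risk and its leave-one-out estimate by

$$L(w)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(R_w(x,y;\mathcal S)),\qquad \hat L(w)=\frac1m\sum_{i=1}^m\ell(R_w(x_i,y_i;\mathcal S^{-i})),$$

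where the superscript $-i$ deletes the $i$th entry. We study

$$\Delta=\sup_{w\in\mathbb R^d}|\hat L(w)-L(w)|.$$

A bound on $\Delta$ covers any weights learned from $\mathcal S$. In particular, a minimizer of $\hat L$ over any set of weights has excess risk at most $2\Delta$ over that set.

The *top-$r$ error* $L_r$ corresponds to $\ell(u)=\mathbb 1_{u\ge r}$. The *mean rank* of [13] corresponds to $\ell(u)=\min\{1,u/(K-1)\}$. Replacing $\ell$ by $1-\ell$ does not change $\Delta$.

The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $p(I)=\sum_{k\in I}p_k$ and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. By Markov's inequality, $\Delta\le e\|\Delta\|_{L^q}$ with probability at least $1-e^{-q}$, so it suffices to bound moments.

### 3.2 Reduction Strategy

We first replace each class by one random sign. Let $\sigma$ be uniform on $\{\pm1\}^K$. A *system* is a family of functions $v_{jk}:\{\pm1\}\to\{0,1\}$, for $j\ne k$. Put

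$$D_j=\sum_{k\ne j}v_{jk}(\sigma_k),\qquad M_q(a)=\max\Big\|\sum_{j\in I}a_j\sigma_j\ell(D_j)\Big\|_{L^q},$$

where the maximum is over all systems and all $I\subseteq[K]$. Then $M_q$ is a seminorm and $M_q(a)\le\|a\|_1$. Also put

$$b_\ell=\max_{U\subset[K],\ 1\le|U|<K}p(U)\,\big|\ell(|U|)-\ell(|U|-1)\big|.$$

In the *Poisson model*, the classes are independent and $S_k$ consists of $N_k\sim\mathrm{Poi}(mp_k)$ independent draws from $P_k$. Let $\tilde p=(N_k/m)_k$ in that model.

**Lemma 1** *For $q\ge d\ln K$,*
$$\|\Delta\|_{L^q}\lesssim p_{\max}+b_\ell+M_q(p)+\|M_q(\tilde p)\|_{L^q}.$$

*Proof.* Call $z=(x,j,A)$ a *query*, and say that class $k\neq j$ *beats* it if $g_w(x,k,S_k)\ge g_w(x,j,A)$. For a function $h$ of queries, let

$$\nu_j(h)=\frac1m\sum_{i=1}^{N_j}h(S_{j,i},j,S_j^{-i})-p_j\,\mathbb E_{x\sim P_j}h(x,j,S_j).$$

Let $R^I_w(z)$ count the classes of $I$ that beat $z$, and let $V_I(w)=\sum_{j\in I}\nu_j(\ell\circ R_w^I)$. Then $V_{[K]}=\hat L-L$.

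*Deleting a class.* If a query of class $j$ is beaten exactly by the classes in $U$, then

$$\Big|\sum_{u\ne j}p_u\ell(|U\setminus\{u\}|)-\ell(|U|)\Big|\le p_{\max}+b_\ell.$$

Since $\sum_j\nu_j$ is a difference of two probability measures,

$$\Delta\le2(p_{\max}+b_\ell)+\sum_up_u\sup_w|V_{[K]\setminus\{u\}}(w)|.$$

*Passing to the Poisson model.* The law of $(S_j)_{j\in I}$ has, with respect to its law in the Poisson model, the density

$$\frac{\mathbb P\big(\mathrm{Poi}(m(1-p(I)))=m-\sum_{j\in I}N_j\big)}{\mathbb P(\mathrm{Poi}(m)=m)}\le\frac e{\sqrt{1-p(I)}}.\tag{1}$$

Here we used Stirling's bound and the fact that the atoms of $\mathrm{Poi}(\lambda)$ are at most $\lambda^{-1/2}$. By concavity,

$$\sum_{u:p_u>0}p_u(e/\sqrt{p_u})^{1/q}\le(e\sqrt K)^{1/q}\lesssim1.$$

It therefore suffices to bound $\|\sup_w|V_I(w)|\|_{L^q}$ in the Poisson model. There, $\mathbb E\nu_j(h)=0$ for every fixed bounded $h$, because $n\,\mathbb P(N_j=n)=mp_j\,\mathbb P(N_j=n-1)$.

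*Symmetrization.* Let $W_j$ consist of $S_j$, a uniform index $i\le N_j$ and a fresh $x\sim P_j$. Put

$$W_j(h)=\frac{N_j}m\,h(S_{j,i},j,S_j^{-i})-p_j\,h(x,j,S_j),$$

the first term being zero if $N_j=0$. Let $(W_j')$ be an independent copy. Given $\mathcal S$, the mean of $(W_j-W_j')(\ell\circ R_w^I)$ is $\nu_j(\ell\circ R^I_w)$. By Jensen's inequality we may replace $\nu_j$ by $W_j-W_j'$.

Realize $(W_j,W_j')$ as $(W_j^{\sigma_j},W_j^{-\sigma_j})$, where $W_j^+,W_j^-$ are independent copies, and condition on these copies. Then $W_j-W_j'=\sigma_j(W_j^+-W_j^-)$. The sum splits into four sums of the form

$$\pm\sum_{j\in I}a_j\sigma_j\ell(R_w^I(z_j)).$$

In each, the queries $z_j$ are fixed, and $a$ is $p$ or a copy of $\tilde p$. Class $k$ is represented by $S_k^{\sigma_k}$, so $R^I_w(z_j)=D_j$ for a system depending on $w$.

That system is determined by at most $2K(K-1)$ homogeneous linear inequalities in $w$. By Sauer's lemma, at most $(2K^2)^d\le e^{3q}$ systems occur. The conditional $L^q$ norm of the maximum over them is at most $e^3M_q(a)$. ∎

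### 3.3 The Top-$r$ Error

A sign can influence many of the $D_j$, so bounded differences do not control $M_q$. Instead we control how many signs influence any term at all in a random subsample of the terms.

**Lemma 2** *Let $\ell(u)=\mathbb 1_{u<r}$ for an integer $r\ge1$. For $a\ge0$, $q\ge1$ and $0<\eta\le r/4$,*
$$M_q(a)\lesssim\|a\|_1\frac{e^\eta-1}{\sqrt r}+\|a\|_\infty\frac{rq}\eta.$$

*Proof.* The vector $a/\|a\|_\infty$ is the mean of the indicator of a random set of mean size $\|a\|_1/\|a\|_\infty$. By convexity it suffices to treat $F=\sum_{j\in J}\sigma_jc_j$, where $c_j=\mathbb 1_{D_j<r}$. Let $\lambda=\eta/(16r)\le1/64$ and $\psi(\lambda)=\ln\mathbb Ee^{\lambda F}$. Write $\mathbb E_\lambda$ for expectation under the density $e^{\lambda F-\psi(\lambda)}$.

Let $\partial_jF$ be half the change in $F$ as $\sigma_j$ goes from $-1$ to $1$. Since $c_j$ does not depend on $\sigma_j$, averaging over $\sigma_j$ gives

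$$\psi'(\lambda)=\sum_{j\in J}\mathbb E_\lambda[c_j\tanh(\lambda\,\partial_jF)].$$

Let $T_k$ be the set of $j$ for which $v_{kj}$ is not constant. Call $k\in J$ *critical* if $D_k\in\{r-1,r\}$, and let $m_j$ count the critical $k$ with $j\in T_k$. Then $|\partial_jF|\le1+m_j$, so

$$|\tanh(\lambda\,\partial_jF)|\le\lambda+\min\{1,\lambda m_j\}\le\lambda+2\big(1-(1-\lambda)^{m_j}\big).$$

Mark each $k\in J$ independently with probability $\lambda$. Let $B^*$ be the set of marked critical indices, and let $Z=|\bigcup_{k\in B^*}T_k|$. Its conditional mean is $\bar Z=\mathbb E[Z\mid\sigma]=\sum_j(1-(1-\lambda)^{m_j})$. Hence $\psi'(\lambda)\le\lambda|J|+2\mathbb E_\lambda\bar Z$.

The tilted law has relative entropy $\lambda\psi'-\psi$. This is at most $\lambda\psi'$, because $\mathbb EF=0$ gives $\psi\ge0$. Entropy duality and Jensen's inequality yield $4\lambda\mathbb E_\lambda\bar Z\le\lambda\psi'+\ln\mathbb Ee^{4\lambda Z}$. With $\theta=4\lambda$, we obtain

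$$\psi'(\lambda)\le2\lambda|J|+\lambda^{-1}\ln\mathbb Ee^{\theta Z}.\tag{2}$$

For $k\in B\subseteq J$, put $n_k^B=|T_k\setminus\bigcup_{l\in B,\,l<k}T_l|$. Then $Z=\sum_{k\in B^*}n_k^{B^*}$, and $n_k^B$ can only decrease as $B$ grows. Thus

$$e^{\theta Z}=\sum_{B\subseteq B^*}\prod_{k\in B}\big(e^{\theta n_k^{B^*}}-1\big)\le\sum_{B\subseteq B^*}\prod_{k\in B}\big(e^{\theta n_k^B}-1\big).$$

Fix $B$, and reveal the signs in $T_k$ for $k\in B$ in increasing order. Given the past, $D_k$ is a nonnegative integer plus a $\mathrm{Bin}(n_k^B,\frac12)$ variable. So $k$ is critical with conditional probability at most $\pi(n_k^B)$, where $\pi(n)=2\max_{i\le r}\mathbb P(\mathrm{Bin}(n,\frac12)=i)$. Summing over $B$,

$$\mathbb Ee^{\theta Z}\le(1+\lambda A)^{|J|},\qquad A=\sup_{n\ge1}\pi(n)(e^{\theta n}-1).$$

For $n\le4r$, we have $\pi(n)\le2/\sqrt n$ and $e^{\theta n}-1\le\frac n{4r}(e^{4\theta r}-1)$. For $n>4r$, Hoeffding's inequality gives $\pi(n)\le2e^{-n/8}$, so the product is at most $2\theta ne^{-n/16}\le12\theta$. Since $4\theta r=\eta$, both cases give $A\le3(e^\eta-1)/\sqrt r$.

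By (2) and convexity,

$$\psi(\lambda)/\lambda\le\psi'(\lambda)\le4|J|(e^\eta-1)/\sqrt r.$$

Replacing $\sigma$ by $-\sigma$ gives the same bound for $-F$. So $|F|$ exceeds the right-hand side by more than $u/\lambda$ with probability at most $2e^{-u}$. Integrating this tail proves the lemma. ∎

Define an effective number of classes $\kappa$ and a rate $\tau_r$ by

$$\frac1\kappa=p_{\max}+\frac{\ln K}m,\qquad\tau_r(t)=\frac{rt}{\kappa\ln\big(1+\sqrt{t\,r^{3/2}/\kappa}\big)}.$$

For balanced classes and $m\ge K\ln K$, we have $K/2\le\kappa\le K$.

**Theorem 1** *Let $1\le r<K$ be an integer, $0<\delta<1$ and $t=d\ln K+\ln(1/\delta)$. For every feature map and every distribution, with probability at least $1-\delta$,*
$$\sup_{w\in\mathbb R^d}|\hat L_r(w)-L_r(w)|\lesssim\tau_r(t).$$

*Proof.* Put $q=\lceil t\rceil$, $\eta=\ln(1+\sqrt{qr^{3/2}/\kappa})$ and $\tau=\tau_r(q)=rq/(\kappa\eta)$. Then $\tau\le2\tau_r(t)$, and we may assume $\tau\le1/4$. From $\ln(1+u)\le u$,

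$$\tau\ge r^{1/4}\sqrt{q/\kappa}=(e^\eta-1)/\sqrt r.$$

Hence $e^\eta-1\le\sqrt r/4$, which gives $\eta\le r/4$ and $\eta\le\ln K\le q$. It follows that $q/m\le q/\kappa\le\tau$ and $r/\kappa\le\tau$.

Apply Lemma 1 with $\ell(u)=\mathbb 1_{u<r}$. We have $p_{\max}+b_\ell\le(r+1)/\kappa\lesssim\tau$, and Lemma 2 gives $M_q(p)\lesssim\tau$.

For the last term, truncate the entries of $\tilde p$ at $2/\kappa$. The total count $N\sim\mathrm{Poi}(m)$ satisfies $\|N\|_{L^q}\le m+q\le2m$. By Lemma 2, the truncated vector contributes $O(\tau)$. The remainder has $\ell_1$ norm $Y/m$, where $Y=\sum_j(N_j-2m/\kappa)_+$, and

$$\mathbb Ee^Y\le\prod_j\big(1+e^{(e-1)mp_j-2m/\kappa}\big)\le(1+K^{-2})^K\le e.$$

It therefore contributes $O(q/m)=O(\tau)$. ∎

### 3.4 Favoring Smooth Functions of the Rank

The next two lemmas involve only $\|a\|_2$. This allows bounds that follow the whole class distribution.

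**Lemma 3** *For every system, every $a\in\mathbb R^K$ and every real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\sum_ja_j\sigma_j\mathbb 1_{D_j=0}\Big)\le\exp(\lambda^2\|a\|_2^2).$$

*Proof.* Put $c_j=\mathbb 1_{D_j=0}$ and $\theta_j=\tanh(\lambda a_j)$. Since $e^{\lambda a_j\sigma_jc_j}\le\cosh(\lambda a_j)(1+\theta_j\sigma_jc_j)$ and $\cosh u\le e^{u^2/2}$, it suffices to prove

$$\mathbb E\prod_j(1+\theta_j\sigma_jc_j)\le e^{\|\theta\|_2^2/2}.$$

Draw an arc $j\to k$ when $v_{jk}(\sigma_k)=1$. This digraph has no loops. Let $\Gamma(J)$ be the set of heads of arcs with tail in $J$. The indicator $\chi_k$ of $k\notin\Gamma(J)$ depends only on $\sigma_k$, and

$$\prod_{j\in J}\sigma_jc_j=\prod_{k\in J}\sigma_k\chi_k\prod_{k\notin J}\chi_k.$$

Independence and the identity $\mathbb E\sigma_k\chi_k=-\mathbb E\sigma_k(1-\chi_k)$ give $|\mathbb E\prod_{j\in J}\sigma_jc_j|\le\mathbb P(\Gamma(J)=J)$.

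Suppose $\Gamma(J)=J$. Then no arc leaves $J$, and following arcs backwards within $J$ always leads to a cycle. So $J$ is exactly the set of vertices reachable from the strongly connected components of size at least two that it contains. Those components determine $J$. Letting $C$ range over all components of size at least two, and using $|\theta_j|\le1$, we get for every $\sigma$

$$\sum_{J:\Gamma(J)=J}\prod_{j\in J}|\theta_j|\le\prod_C\Big(1+\prod_{j\in C}|\theta_j|\Big)\le\prod_C\exp\Big(\frac12\sum_{j\in C}\theta_j^2\Big)\le e^{\|\theta\|_2^2/2}.$$

Expanding $\prod_j(1+\theta_j\sigma_jc_j)$ and taking expectations finishes the proof. ∎

**Lemma 4** *If $|\ell(u)-\ell(v)|\le\Lambda|\sqrt u-\sqrt v|$ for all $u,v\ge0$, then $M_q(a)\lesssim(1+\Lambda\ln K)\sqrt q\,\|a\|_2$ for $q\ge2$.*

*Proof.* Take independent uniform variables $U_k\in[0,1]$. For $1\le i\le\lceil\log_2K\rceil$, put

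$$I_i=\{k:U_k\le2^{-i}\},\qquad D_j^i=\frac1{1-2^{-i}}\sum_{k\notin I_i,\ k\ne j}v_{jk}(\sigma_k).$$

For fixed $\sigma$, the variable $D_j^i$ has mean $D_j$ and variance at most $2^{1-i}D_j$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ for $v>0$,

$$\mathbb E_U\big(\ell(D_j^i)-\ell(D_j)\big)^2\le2^{1-i}\Lambda^2.\tag{3}$$

Set $\xi_j^1=\ell(D_j^1)$ and $\xi_j^i=\ell(D_j^i)-\ell(D_j^{i-1})$ for $i\ge2$. Let $F_i=\sum_ja_j\sigma_j\mathbb E_U\xi_j^i$. By (3), $\sum_iF_i$ differs from $\sum_ja_j\sigma_j\ell(D_j)$ by at most $\Lambda\sqrt{2/K}\,\|a\|_1\le\sqrt2\Lambda\|a\|_2$.

The variable $\xi_j^i$ depends neither on $U_j$ nor on the signs in $I_i$. Put

$$Y_i=\sum_{j\in I_i}a_j\sigma_j\xi_j^i,\qquad Q_i=\sum_{j\in I_i}(a_j\xi_j^i)^2.$$

Then $F_i=2^i\mathbb E_UY_i$, and the Cauchy–Schwarz inequality gives, with $0/0=0$,

$$|F_i|\le2^i(\mathbb E_UQ_i)^{1/2}\cdot\big(\mathbb E_U[Y_i^2/Q_i]\big)^{1/2}.$$

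For every $\sigma$ we have $\mathbb E_UQ_1\le\|a\|_2^2$, and (3) gives $\mathbb E_UQ_i\le12\cdot4^{-i}\Lambda^2\|a\|_2^2$ for $i\ge2$. Khintchine's inequality, applied given $U$ and the signs outside $I_i$, yields $\|Y_i/\sqrt{Q_i}\|_{L^q}\le\sqrt q$. By Jensen's inequality, the last factor above also has $L^q$ norm at most $\sqrt q$. Summing over $i$ proves the lemma. ∎

The class distribution enters through

$$\Psi_t(a)=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt t\,\|a''\|_2\big),\qquad\rho_t=\min\big\{1,\ \Psi_t(p)+\sqrt{t/m}\big\}.$$

For $t\ge1$, $\Psi_t$ is a norm and $\Psi_t(a)\ge\|a\|_2$. Changing $t$ by a constant factor changes $\rho_t$ by at most a constant factor.

To evaluate it, let $t$ be an integer, sort $p_1\ge p_2\ge\cdots$, and let $G_1,\dots,G_t$ be the residue classes of $[K]$ modulo $t$. Then

$$\Psi_t(p)\le\sum_{k\le t}p_k+\Big(t\sum_{k>t}p_k^2\Big)^{1/2}\le2\sum_{l=1}^t\|p_{G_l}\|_2\le2\Psi_t(p).\tag{4}$$

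The middle inequality holds because $\|p_{G_l}\|_2^2$ is at least $p_l^2$ and at least $t^{-1}\sum_{k>t}p_k^2$. The last holds because $\sum_l\|a_{G_l}\|_2$ is a norm bounded by both $\|a\|_1$ and $\sqrt t\|a\|_2$.

**Theorem 2** *Let $0<\delta<1$ and $t=d\ln K+\ln(1/\delta)$. For every feature map and every distribution, each of the following holds with probability at least $1-\delta$:*

*(a) for the mean rank, $\Delta\lesssim\rho_{d+\ln(1/\delta)}$;*

*(b) for the top-1 error, $\Delta\lesssim\rho_t$;*

*(c) for a loss as in Lemma 4, $\Delta\lesssim(1+\Lambda\ln K)\rho_t$.*

*Proof.* In each case let $q\ge2$ be the least integer not below the subscript of $\rho$. We may assume $q\le m$.

Given the total count $N$, the vector $\tilde p$ is a function of $N$ independent labels. The conditional mean of $\Psi_q(\tilde p)$ is at most $(N/m)\Psi_q(p)+\sqrt{qN}/m$, and changing one label changes it by at most $2/m$. The bounded differences inequality and $\|N\|_{L^q}\le2m$ give

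$$\|\Psi_q(\tilde p)\|_{L^q}\lesssim\Psi_q(p)+\sqrt{q/m}.\tag{5}$$

For (b), take $\ell(u)=\mathbb 1_{u<1}$. Lemma 3 gives $M_q(a)\lesssim\sqrt q\|a\|_2$. Since $M_q$ is a seminorm bounded by the $\ell_1$ norm, $M_q\lesssim\Psi_q$. Also $b_\ell=p_{\max}\le\Psi_q(p)$. Lemma 1 and (5) conclude. Part (c) follows in the same way from Lemma 4 and $b_\ell\le\max_U\Lambda p(U)/\sqrt{|U|}\le\Lambda\|p\|_2$.

For (a), assume $p_{\max}\le1/8$, since otherwise the claim is trivial. Let $h_{w,k}$ indicate that class $k$ beats a query. Then

$$\hat L(w)-L(w)=\frac1{K-1}\sum_k\sum_{j\ne k}\nu_j(h_{w,k}).$$

Fix $k$, and split the other classes into two sets of mass at most $5/8$. For either set $I$, the density (1) for $I\cup\{k\}$ is at most $2e$. Pass to the Poisson model, condition on $S_k$, and symmetrize as in Lemma 1. This leaves four terms $\sup_w|\sum_{j\in I}a_j\sigma_jh_{w,k}(z_j)|$.

The indicators now do not depend on $\sigma$, and they form a class of VC dimension at most $d$. Such a class has $L^2$ covering numbers at most $(C/\varepsilon)^{Cd}$ under any probability measure [10], in particular under the weights $a_j^2/\|a_I\|_2^2$. Dudley's chaining bound gives $L^q$ norm $O((\sqrt d+\sqrt q)\|a\|_2)$. Each term is also subadditive in $a$ and at most $\|a\|_1$, so its norm is $O(\Psi_q(a))$. Apply (5) and sum over $k$. ∎

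For a power law $p_k\propto k^{-\alpha}$ with fixed $\alpha$ and $t\le K/2$, (4) shows that $\Psi_t(p)$ has order $\sqrt{t/K}$ when $\alpha<1/2$. The order is $(t/K)^{1-\alpha}$ when $1/2<\alpha<1$, and constant when $\alpha>1$. The cost of reusing the sample thus comes from the frequent classes.

Part (c) covers the reciprocal rank $1/(1+u)$, with $\Lambda=1$. It also controls the whole rank distribution up to a shift. Put $r^+=(\sqrt r+\ln K)^2$, and let $\ell$ rise from $0$ at $r$ to $1$ at $r^+$, linearly in $\sqrt u$. Then $\Lambda=1/\ln K$. By a union bound, with probability at least $1-\delta$, for all $w$ and all integers $1\le r<K$,

$$L_{r^+}(w)\le\hat L_r(w)+O(\rho_t),\qquad\hat L_{r^+}(w)\le L_r(w)+O(\rho_t).$$

## 4 Lower bounds

Both lower bounds store digits in the weight vector and let competing classes read them. We write $e_1,\dots,e_d$ for the standard basis.

**Lemma 5** *Let $d\ge3$, $H,h\ge1$, $s=h\lfloor(d-1)/2\rfloor$ and $n\ge H(H+1)^h$ be integers. There are vectors $w_\beta\in\mathbb R^d$, indexed by $\beta\in\{0,\dots,H\}^s$ and with last coordinate $1$, having the following property. For each $l\le s$ and each map $\varphi$ of $\{0,\dots,H\}$ to itself, there is a list of $n$ vectors of which, for every $\beta$, exactly $\varphi(\beta_l)$ have nonnegative inner product with $w_\beta$. All these inner products are at least $-2$.*

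*Proof.* Let $P=(H+1)^h$. Cut $\beta$ into blocks of $h$ digits. Encode each block by one of $P$ equally spaced unit vectors in its own coordinate plane, orthogonal to $e_d$. For such a unit vector $u$, the inner product of $u-\cos(\pi/P)e_d$ with $w_\beta$ is nonnegative exactly when $u$ encodes that block of $\beta$.

For each $u$ in the plane containing digit $l$, take $\varphi(b)$ copies of this vector, where $b$ is the value that $u$ assigns to that digit. Pad the list with copies of $-e_d$. ∎

We first show that parts (a) and (b) of Theorem 2 cannot be improved by any method.

**Theorem 3** *Fix $K,m,d$ and $p$. Take the mean rank with $t=d$, or the top-1 error with $d\ge3$ and $t=d\ln K$. There are a feature map and a set $\mathcal W\subseteq\mathbb R^d$ such that every rule $\hat w(\mathcal S)\in\mathcal W$, possibly randomized, satisfies*
$$\sup_{\mathcal D}\mathbb E\Big[L(\hat w)-\inf_{w\in\mathcal W}L(w)\Big]\gtrsim\rho_t,$$
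*where $\mathcal D$ ranges over distributions with class probabilities $p$. For the mean rank, $\mathcal W=\mathbb R^d$. In both cases, every estimator $\tilde L$ computed from $\mathcal S$ satisfies $\sup_{\mathcal D}\mathbb E\sup_{w\in\mathbb R^d}|\tilde L(w)-L(w)|\gtrsim\rho_t$.*

*Proof.* We attach to each $w\in\mathcal W$ a string $\beta(w)\in\{\pm1\}^s$, where $s\asymp t$. To each pair $(l,b)\in[s]\times\{\pm1\}$ we attach a list of features for the $K-1$ wrong classes.

- For the mean rank, take $s=d$ and $\beta_l(w)=\operatorname{sign}w_l$, with $\operatorname{sign}0=1$. Put $w_\beta=\beta$, and let the list consist of copies of $-be_l$.
- For the top-1 error, use Lemma 5 with $H=1$ and $h=\lfloor\log_2(K-1)\rfloor$, renaming the two digits $\pm1$. Take $\mathcal W=\{w_\beta\}$ and $\varphi(\beta_l)=\mathbb 1_{\beta_l\ne b}$.

If the true class has feature $0$, the loss is at least $\mathbb 1_{\beta_l(w)\ne b}$, with equality at each $w_\beta$. If its feature copies the first vector of the list, the loss is $1$. We say that the class *accepts* or *rejects* the input, respectively. Inputs will contain their labels, so $\Phi$ can make these assignments. We give one construction for each term of $\rho_t$, and use whichever gives more.

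*The term $\Psi_s(p)$.* Let $\mathbb F$ be a large finite field of characteristic two, and let $\chi:\mathbb F\to\{\pm1\}$ take both values equally often. For $j\in[K]$ and $0\le n\le m$, draw independent uniform polynomials $f_{j,n}$ of degree at most $n$. They specify $\mathcal D$: an input of class $j$ is

$$x=\big(j,\ b,\ \zeta,\ (f_{j,n}(\zeta))_{n=0}^m\big),$$

with $b\in\{\pm1\}$ and $\zeta\in\mathbb F\setminus\{0\}$ independent and uniform.

Let $G_1,\dots,G_s$ be the partition in (4). For $j\in G_l$, the wrong classes receive the list for $(l,b)$. Suppose the true class is represented by $A$, with $|A|=n\le m$, and the $n+1$ values of $\zeta$ in $A$ and $x$ are distinct. Then $\Phi$ recovers $f_{j,n}$ by interpolation, and the class accepts if $\chi(f_{j,n}(0))=b$. In all other cases it rejects.

The sample reveals at most $N_j$ values of $f_{j,N_j}$, all at nonzero points. So, given $\mathcal S$, the signs $\omega_j=\chi(f_{j,N_j}(0))$ are independent and uniform. Let $p_j'$ be $p_j$ times the conditional probability that the distinctness requirement holds for $S_j$ and a fresh input. For large $\mathbb F$ we have $\mathbb Ep_j'\ge p_j/2$. Moreover,

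$$1-L(w)\le\frac14\sum_l\sum_{j\in G_l}p_j'\big(1+\beta_l(w)\omega_j\big),$$

with equality at each $w_\beta$. For $w=\hat w$, the terms containing $\omega_j$ have mean zero. The best $w_\beta$ matches the sign of each sum $\sum_{j\in G_l}p'_j\omega_j$. Averaged over the polynomials, the expected excess risk is therefore at least

$$\frac14\sum_l\mathbb E\Big|\sum_{j\in G_l}p_j'\omega_j\Big|\gtrsim\sum_l\mathbb E\|p'_{G_l}\|_2\ge\frac12\sum_l\|p_{G_l}\|_2\gtrsim\Psi_s(p),$$

by Khintchine's inequality, Jensen's inequality and (4).

*The term $\min\{1,\sqrt{s/m}\}$.* This is Assouad's standard argument. Let $\varepsilon=\frac13\min\{1,\sqrt{s/m}\}$, and draw $\omega\in\{\pm1\}^s$ uniformly. Inputs are $(j,l,b)$, with $l$ uniform and $b=\omega_l$ with probability $(1+\varepsilon)/2$. The wrong classes receive the list for $(l,b)$, and the true class always accepts.

Each $l$ with $\beta_l(\hat w)\ne\omega_l$ adds at least $\varepsilon/s$ to the excess risk. Flipping $\omega_l$ changes the law of $\mathcal S$ by relative entropy at most $3m\varepsilon^2/s\le1/3$. By Pinsker's inequality, each $\omega_l$ is missed with probability at least $1/4$. The expected excess risk is at least $\varepsilon/4$.

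Finally, in both constructions the infimum over $\mathcal W$ is attained at some $w_\beta$. Minimizing $\tilde L$ over these vectors gives excess risk at most $2\sup_w|\tilde L-L|$, which proves the last claim. ∎

We now show that the dependence on $r$ in Theorem 1 is exact, including its logarithm.

**Theorem 4** *Let $d\ge3$ and $t=d\ln K$, and let $1\le r\le K/4$ be an integer. For all sufficiently large $m$, there are a feature map and a distribution with balanced classes such that*
$$\mathbb E\sup_w|\hat L_r(w)-L_r(w)|\gtrsim\min\{1,\tau_r(t)\}.$$

*Proof.* For large $m$ we may replace $\kappa$ by $K$. The case $r=1$ follows from Theorem 3, so let $r\ge2$.

Form $G=\lfloor K/(4r)\rfloor$ disjoint *groups* of $2r-1$ classes. Call the remaining classes, of which there are at least $K/2$, *helpers*. For an integer $1\le H\le\sqrt r$, let $h$ be the largest integer with $H(H+1)^h\le K/2$. Then $h\ge1$, and Lemma 5 provides $\gtrsim t/\ln(H+1)$ digits. We use $s\le G$ of them, and assign to each its own $\gamma=\lfloor G/s\rfloor$ groups. The values of $H$ and $s$ are chosen below.

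Let the input equal its label. For an input $j$ in a group assigned to digit $l$, define the features as follows.

- Class $j$ has feature $0$ if $|A|$ is odd, and $-3e_d$ otherwise.
- Any other class of the group has feature $e_d$ if $|A|$ is odd, and $-e_d$ otherwise.
- The helpers receive the list of Lemma 5 for digit $l$ and the identity map.
- All other classes have feature $-e_d$.

For any other input, all features are zero, so its loss is always $1$.

Let $O$ be the number of classes of odd size in the group of $j$. Under $w_\beta$, a fresh example of class $j$ has rank below $r$ exactly when $N_j$ is odd and $O-1+\beta_l<r$. A left-out example has rank below $r$ exactly when $N_j$ is even and $O+\beta_l<r$.

As $m\to\infty$, we have $N_j/m\to1/K$. The parities of the grouped classes converge in law to independent fair bits, because $\mathbb E(-1)^{\sum_{j\in T}N_j}=(1-2|T|/K)^m\to0$ for $0<|T|<K$. All quantities are bounded and there are finitely many $\beta$, so it suffices to work in this limit.

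There, the counts $O_g$ of the groups are independent $\mathrm{Bin}(2r-1,\frac12)$ variables. A group $g$ assigned to digit $l$ contributes $f(O_g,r-\beta_l)$ to $K(\hat L_r-L_r)(w_\beta)$, where

$$f(O,v)=O\,\mathbb 1_{O\le v}-(2r-1-O)\,\mathbb 1_{O\le v-1}.$$

The largest absolute value of a function is at least half its range, and the digits can be varied separately. Taking the differences $f(O,v)-f(O,v-1)$ gives

$$\liminf_{m\to\infty}\mathbb E\Delta\ge\frac s{2K}\,\mathbb E\max_{r-H<v\le r}\Big|\sum_{g=1}^\gamma\big(v\mathbb 1_{O_g=v}-(2r-v)\mathbb 1_{O_g=v-1}\big)\Big|.\tag{6}$$

By Stirling's formula, $\mathbb P(O_g=v)\asymp r^{-1/2}$ for integers $r-\sqrt r\le v\le r$. Put $\mu=Kr^{-3/2}$.

*Case $t\le\mu$.* Take $H=1$ and $s\asymp t$, which is possible because $t\le\mu\lesssim G$. The summands in (6) are independent and symmetric, with values $0,\pm r$. The number $X$ of nonzero ones is binomial, with $\mathbb EX\asymp\mu/t\ge1$. Hölder's inequality gives

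$$\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}/(\mathbb EX^2)^{1/2}\gtrsim\sqrt{\mu/t}.$$

By Khintchine's inequality, the right side of (6) is $\gtrsim(r/K)\sqrt{t\mu}\asymp\tau_r(t)$.

*Case $t>\mu$.* Put

$$s_0=\min\Big\{\frac Kr,\ \frac t{\ln(1+\sqrt{t/\mu})}\Big\}.$$

Then $\mu\le s_0\le\mu\sqrt r$. Also $s_0\gtrsim1$, because $1/\mu\le\sqrt K$ and $t\ge\ln K$. Take $H=\lfloor s_0/\mu\rfloor$. Since $\ln(H+1)\lesssim\ln(1+\sqrt{t/\mu})$, enough digits are available to take $s\asymp s_0$. Then $\gamma\asymp\sqrt r/H$.

Each $O_g$ falls in $(r-H,r]$ with probability $\asymp1/\gamma$. It falls in $[r-H,r]$ with probability that is both $\asymp1/\gamma$ and at most $7/8$. So, with probability $\gtrsim1$, one count lies in the first interval and no other lies in the second. Choosing $v$ equal to that count makes the sum in (6) equal to $v\ge r/2$. The right side of (6) is therefore $\gtrsim rs_0/K\asymp\min\{1,\tau_r(t)\}$. ∎

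## 5 Conclusion

When the probability mass is spread over many classes, one sample can both represent the classes and train their shared weights, with no stability assumption on the features. Leave-one-out is minimax optimal for the mean rank and the top-1 error under every class distribution. For the top-$r$ error with balanced classes, fixed $d\ge3$, large samples and $r\le K/4$, its worst-case deviation vanishes exactly when $r=o(K)$.

The lower bounds use artificial features, and particular feature maps may behave better. Two questions remain open: whether another estimator improves on Theorem 4 for large $r$, and whether the factor $\ln K$ is needed when top-1 weights are selected from all of $\mathbb R^d$.

## References

1. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
2. Bousquet, O., Klochkov, Y., Zhivotovskiy, N.: Sharper bounds for uniformly stable algorithms. In: COLT (2020)
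3. Chatterjee, S.: Stein's method for concentration inequalities. Probab. Theory Relat. Fields 138, 305–321 (2007)
4. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: COLT (2014)
5. Devroye, L., Wagner, T.: Distribution-free inequalities for the deleted and holdout error estimates. IEEE Trans. Inf. Theory 25(2), 202–207 (1979)
6. Feldman, V., Kale, S., Raman, V., Talwar, K., Tewari, A.: A unified framework for probability estimation of data-dependent events. arXiv:2610.41244 (2026)
7. Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., Sridharan, K.: Hypothesis set stability and generalization. In: NeurIPS (2019)
8. Galanti, T., György, A., Hutter, M.: Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532 (2022)
9. Gastpar, M., Nachum, I., Shafer, J., Weinberger, T.: Fantastic generalization measures are nowhere to be found. In: ICLR (2024)
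10. Haussler, D.: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69(2), 217–232 (1995)
11. Hieu, N.M., Ledent, A.: A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596 (2026)
12. Joshi, B., Amini, M.R., Partalas, I., Iutzeler, F., Maximov, Y.: Aggressive sampling for multi-class to binary reduction with applications to text classification. In: NIPS (2017)
13. Joshi, B., Amini, M.R., Partalas, I., Ralaivola, L., Usunier, N., Gaussier, E.: On binary reduction of large-scale multiclass classification problems. In: IDA (2015)
14. Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109(2), 517–522 (1990)
15. Nachum, I., Urbanke, R., Weinberger, T.: Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859 (2026)
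16. Shamir, A.: How to share a secret. Commun. ACM 22(11), 612–613 (1979)
17. Yi, J., You, L.: The price of similarity in Good–Turing estimation. arXiv:2611.38912 (2026)
18. Zheng, C., Achanta, R., Benjamini, Y.: Extrapolating expected accuracies for large multi-class problems. J. Mach. Learn. Res. 19 (2018)
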